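# Imitation dynamics on community networks: a short proof of the equilibrium theorem and a correction of the convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Como, Fagnani, and Zino state two main theorems on imitation dynamics over community networks, assuming that net imitation always favors the better rewarded action. The first describes the equilibrium points on connected networks. We prove it at full strength by a short argument that evaluates the dynamics where a ratio is minimal. The second locates the limit points in potential games, and we show that it is false as stated. There is a five-action game with a $C^\infty$ potential and a unique, fully supported Nash equilibrium in which a fully supported replicator trajectory approaches the boundary of the simplex. Under the original hypotheses (potential game, undirected connected network, fully supported initial state), we give a short proof of a corrected statement. It restores the original conclusion if there are only countably many non-Nash restricted equilibria, if the potential is $C^2$ and concave, or if the potential is analytic and net imitation rates are comparable to reward differences.

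## I. Introduction

Evolutionary game theory asks which outcomes emerge when many players repeatedly adjust their behavior by simple rules [3], [4]. Imitation is among the simplest such rules: a player meets another, compares rewards, and may copy the other's action. For fully mixed populations, two facts are classical. Limits of convergent interior trajectories of payoff-monotone dynamics are Nash equilibria [3], [5], and the potential of a potential game is a Lyapunov function [6].

Following the fully mixed analysis of [2], Como, Fagnani, and Zino [1] considered a population divided into communities and imposed only a sign condition on the imitation rates. Their Theorem 1 characterizes the equilibrium points on connected, possibly directed, networks. It has since been applied to dynamic communities [7], and we know of no proof other than the original one. Their Theorem 2 asserts convergence to an explicit limit set for potential games on undirected connected networks.

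Our contribution has three parts.

1. We give a simpler proof of the whole of [1, Theorem 1]. It needs neither the two state-dependent stochastic matrices of the original nor its passage back through a chain of equality cases.
2. We show that [1, Theorem 2] cannot be proved at full strength, because it is false. The same example contradicts [1, Corollary 2] and [2, Theorem 6].
3. We prove a corrected theorem under the same hypotheses, and three sufficient conditions for the original conclusion.

No result of [1] or [2] is used in the proofs.

The work closest to our counterexample is that of Anagnostides, Panageas, Patris, and Sandholm [8], which builds on the classical nonconvergent gradient flows [9]. They show that follow-the-regularized-leader dynamics with a Euclidean regularizer can stay away from all first-order stationary points. The mechanism of our example is already present there: a slow oscillation along a sine curve makes unused coordinates profitable in turn, but unprofitable on average. To contradict [1], we must in addition keep every action in use at all times and exclude boundary Nash equilibria.

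Section II recalls the model, Section III treats the equilibrium points, and Section IV treats convergence. Section V concludes, and the Appendix contains two supplementary proofs.

We write $\mathbf 1$ for the all-one vector and $\partial_i$ for $\partial/\partial y_i$. The letter $C$ denotes a positive constant that may change from line to line.

## II. The model

### A. Game, network, and imitation rates

**Population game.** Let $\mathcal A$ be a finite set of actions and $\mathcal Y=\{y\in\mathbb R_+^{\mathcal A}:\mathbf 1^\top y=1\}$ the set of population states. Action $i$ has reward $r_i:\mathcal Y\to\mathbb R$. The average reward is $\bar r(y)=\sum_i y_ir_i(y)$, and the support of $y$ is $\mathcal S_y=\{i:y_i>0\}$. The sets of *Nash equilibria* and of *restricted Nash equilibria* are

$$
\mathcal Y^*=\{y: r_i(y)\le \bar r(y)\ \ \forall i\in\mathcal A\},\qquad
\mathcal Y^\bullet=\{y: r_i(y)=\bar r(y)\ \ \forall i\in\mathcal S_y\}.
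$$

**Community network.** The communities form a finite set $\mathcal H$ and have sizes $\eta_h>0$ summing to one. They interact through a matrix $W\in\mathbb R_+^{\mathcal H\times\mathcal H}$ with positive diagonal. The network is *connected* if $W$ is irreducible and *undirected* if $W=W^\top$. The set of system states is

$$
\mathcal X=\{x\in\mathbb R_+^{\mathcal A\times\mathcal H}:\mathbf 1^\top x=\eta^\top\},
$$

where $x_{ih}$ is the mass of players using $i$ in community $h$. We always write $y=x\mathbf 1$.

**Imitation mechanism.** A player using $i$ who meets a player using $j$ switches at rate $f_{ij}(y)\ge0$, with $f_{ij}$ Lipschitz on $\mathcal Y$. The net rate toward $i$ is $g_{ij}=f_{ji}-f_{ij}$.

**Assumption 1.** For all $i,j\in\mathcal A$ and $y\in\mathcal Y$, $\ \operatorname{sgn} g_{ij}(y)=\operatorname{sgn}\big(r_i(y)-r_j(y)\big)$.

### B. The dynamics

Omitting the argument $y$, the imitation dynamics of [1] is

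$$
\dot x_{ih}=\sum_{j}\big(f_{ji}\,x_{jh}z_{ih}-f_{ij}\,x_{ih}z_{jh}\big),\qquad z_{ih}:=\sum_kW_{hk}x_{ik}. \tag{1}
$$

This vector field is Lipschitz on the compact convex set $\mathcal X$, preserves column sums, and satisfies $\dot x_{ih}\ge-Cx_{ih}$. Hence each initial state has a unique solution in $\mathcal X$ for $t\ge0$, and

$$
y_i(t)\ge e^{-Ct}y_i(0). \tag{2}
$$

**Example 1.** For Lipschitz rewards, take $f_{ij}=\beta+r_j$ with $\beta$ a large constant, or $f_{ij}=\max\{r_j-r_i,0\}$. In both cases $g_{ij}=r_i-r_j$, so Assumption 1 holds. With one community and $W=1$, system (1) becomes the replicator equation

$$
\dot y_i=y_i\big(r_i(y)-\bar r(y)\big). \tag{3}
$$

## III. Equilibrium points

Let $\mathcal Z$ be the set of equilibrium points of (1). Let $\mathcal X^\bullet=\{x\in\mathcal X:x\mathbf 1\in\mathcal Y^\bullet\}$, and let $\mathcal X^\bullet_\eta=\{y\eta^\top:y\in\mathcal Y^\bullet\}$ be its subset of *balanced* states.

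**Theorem 1** ([1, Theorem 1]). *For any population game, any connected community network, and any imitation mechanism satisfying Assumption 1,*

$$
\mathcal X^\bullet_\eta\subseteq\mathcal Z\subseteq\mathcal X^\bullet .
$$

*Furthermore:*

*(i) $\mathcal Z=\mathcal X^\bullet_\eta$ if all the rates $f_{ij}$ are positive on $\mathcal Y$;*

*(ii) $\mathcal Z=\mathcal X^\bullet$ if $f_{ij}(y)=0$ whenever $r_i(y)=r_j(y)$.*

*Proof.* Let $x\in\mathcal Z$, and let $\mathcal B$ be the set of actions of least reward in $\mathcal S_y$. Call a community *poor* if it uses only actions in $\mathcal B$. We show that all communities are poor, which means that $x\in\mathcal X^\bullet$.

Fix $i\in\mathcal B$, put $v_k=\sum_jf_{ji}x_{jk}$, and let $h$ minimize $v_h/x_{ih}$ subject to $x_{ih}>0$. Then $v_hx_{ik}\le x_{ih}v_k$ for every $k$. Multiplying by $W_{hk}$ and summing over $k$ gives $v_hz_{ih}\le x_{ih}\sum_jf_{ji}z_{jh}$, so that

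$$
0=\dot x_{ih}\le x_{ih}\sum_{j\in\mathcal S_y}g_{ij}z_{jh}. \tag{4}
$$

Here $g_{ij}\le0$, strictly so for $j\notin\mathcal B$. Thus $z_{jh}=0$ for all $j\notin\mathcal B$, and $h$ is poor because $W_{hh}>0$.

Now let $h$ be any poor community and $j\in\mathcal S_y\setminus\mathcal B$. Since $x_{jh}=0$,

$$
0=\dot x_{jh}=z_{jh}\sum_{\ell\in\mathcal B}f_{\ell j}x_{\ell h}.
$$

The sum is positive, as $f_{\ell j}>f_{j\ell}\ge0$, so $z_{jh}=0$. Hence every $k$ with $W_{hk}>0$ is poor. By connectivity all communities are poor, and $\mathcal Z\subseteq\mathcal X^\bullet$.

For the remaining claims, let $x\in\mathcal X^\bullet$. The rates are symmetric on $\mathcal S_y$, and the terms of (1) involving any other action vanish. Thus $\dot x_{ih}=0$ for $i\notin\mathcal S_y$, while

$$
\dot x_{ih}=\sum_{j\in\mathcal S_y}f_{ij}\,(x_{jh}z_{ih}-x_{ih}z_{jh}),\qquad i\in\mathcal S_y. \tag{5}
$$

If $x$ is balanced, all columns of $x$ and $z$ are multiples of $y$, so every bracket vanishes. This proves $\mathcal X^\bullet_\eta\subseteq\mathcal Z$. In case (ii), every coefficient $f_{ij}$ in (5) vanishes, which proves (ii).

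In case (i), let $x\in\mathcal Z$ and fix $h$. Let $i$ minimize $z_{ih}/x_{ih}$ subject to $x_{ih}>0$, and call the minimum $\lambda_h$. Every bracket in (5) is then nonpositive, hence zero. So $z_{jh}=\lambda_hx_{jh}$ for all $j$, and summing over $j$ gives $\lambda_h=(W\eta)_h/\eta_h$. In other words,

$$
\sum_kW_{hk}\eta_k\Big(\frac{x_{jk}}{\eta_k}-\frac{x_{jh}}{\eta_h}\Big)=0\qquad\text{for all } j,h. \tag{6}
$$

If $h$ maximizes $x_{jh}/\eta_h$, then so does every $k$ with $W_{hk}>0$. By connectivity $x_{jh}/\eta_h$ is independent of $h$, so $x$ is balanced. ∎

**Remark 1.** The proof in [1] also uses an invasion step and a ratio of this kind. It first shows that best actions are present everywhere, so that its ratio is defined in every community. It then proves the ratio constant through a state-dependent stochastic matrix and traces equality back through its estimates. For (i), it repeats this and introduces a second stochastic matrix, indexed by actions.

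Above, the ratio is used at one community only, and (4) is the only estimate. In (i), minimizing over actions removes the rates altogether. What remains is the consensus equation (6), which for equal rates also appears in [1, Proposition 3] and [7].

## IV. Undirected community networks and potential games

### A. Undirected community networks

Put $\Lambda_{ij}=\sum_{h,k}x_{ih}W_{hk}x_{jk}$. If $W$ is symmetric, so is $\Lambda$, and summing (1) over $h$ gives

$$
\dot y_i=\sum_j\Lambda_{ij}g_{ij}=\sum_hx_{ih}\Big(\sum_jg_{ij}z_{jh}\Big). \tag{7}
$$

A game is a *potential game* if there is a differentiable $\Phi:\mathcal Y\to\mathbb R$ with $r_i-r_j=\partial_i\Phi-\partial_j\Phi$ for all $i,j$. Maximizers of $\Phi$ are Nash equilibria, so $\mathcal Y^*\neq\emptyset$. Since $g$ is antisymmetric, (7) and Assumption 1 give

$$
\dot\Phi=\frac12\sum_{i,j}\Lambda_{ij}\,g_{ij}\,(r_i-r_j)\ge0, \tag{8}
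$$

with every summand nonnegative. This computation is the one in [1].

### B. Limit points in potential games

Let $\mathcal Y^\circ$ consist of $\mathcal Y^*$ together with all $y\in\mathcal Y^\bullet$ such that $y_i=y_i^*=0$ for some action $i$ and some $y^*\in\mathcal Y^*$. Under the hypotheses of the next theorem, [1, Theorem 2] claims that

$$
\lim_{t\to\infty}\operatorname{dist}(y(t),\mathcal Y^\circ)=0. \tag{9}
$$

We refute (9) in Section IV-C. The following statement does hold.

**Theorem 2.** *Let the game be potential, let the network be undirected and connected, and let Assumption 1 hold. Let $x(t)$ solve (1) with $\mathcal S_{y(0)}=\mathcal A$, and let $\Omega$ be the set of limit points of $y(t)$ as $t\to\infty$. Then:*

*(i) $\Omega$ is a nonempty compact connected subset of $\mathcal Y^\bullet$;*

*(ii) for each action $i$ there is $y\in\Omega$ with $r_i(y)\le\bar r(y)$.*

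*In particular, if $y(t)$ converges, its limit is a Nash equilibrium.*

*Proof.* (i) The limit set $\mathcal L$ of the bounded trajectory $x(t)$ is nonempty, compact, connected, and forward invariant, and $\Omega=\mathcal L\mathbf 1$. By (8), $\Phi(y(t))$ converges, so $\Phi$ is constant on $\Omega$. By invariance, every summand of (8) vanishes on $\mathcal L$. At a state in $\mathcal L$, actions used in the same community or in adjacent ones therefore have equal rewards. Connectivity gives $\Omega\subseteq\mathcal Y^\bullet$.

(ii) Suppose $r_i>\bar r$ on $\Omega$. By (i), at every state in $\mathcal L$ action $i$ is strictly better than all actions in use. In particular it is unused there, so $y_i(t)\to0$. Moreover, the brackets in (7) are continuous and positive on $\mathcal L$, hence positive at $x(t)$ for large $t$. So $y_i(t)$ is eventually nondecreasing. It is also positive by (2), a contradiction. ∎

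Part (i) is the LaSalle step of [1]. Part (ii) applies the classical argument for convergent interior trajectories [3], [5] to the whole limit set. The grouping in (7) replaces the local estimates of [1, Lemma 1].

**Corollary 1.** *Assume the hypotheses of Theorem 2.*

*(i) Let $\mathcal K$ be $\mathcal Y^*$ or $\mathcal Y^\circ$. If $\mathcal Y^\bullet\setminus\mathcal K$ is at most countable, then $\operatorname{dist}(y(t),\mathcal K)\to0$.*

*(ii) If $\Phi$ is $C^2$ and concave on $\mathcal Y$, then $\operatorname{dist}(y(t),\mathcal Y^*)\to0$.*

*(iii) If $\Phi$ is real analytic on a neighborhood of $\mathcal Y$ and, for some $\kappa\ge1$,*

$$
\kappa^{-1}|r_i-r_j|\le|g_{ij}|\le\kappa|r_i-r_j|\quad\text{on }\mathcal Y\text{, for all } i,j, \tag{10}
$$

*then $y(t)$ converges to a single Nash equilibrium.*

*In each case (9) holds.*

*Proof.* (i) The continuous function $\operatorname{dist}(\cdot,\mathcal K)$ takes countably many values on the connected set $\Omega$, so it is constant there. If the constant were positive, $\Omega$ would be countable and connected, hence a single point. By Theorem 2 that point would lie in $\mathcal Y^*\subseteq\mathcal K$, a contradiction.

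Parts (ii) and (iii) are proved in the Appendix. The last claim follows from $\mathcal Y^*\subseteq\mathcal Y^\circ$. ∎

Condition (10) holds for both mechanisms of Example 1. For analytic $\Phi$ it also holds for the third mechanism studied in [1], namely $f_{ij}=(1+e^{-K_{ij}(r_j-r_i)})^{-1}$ with $K_{ij}>0$. Indeed, $g_{ij}$ is then a smooth function of the bounded quantity $r_i-r_j$, vanishing at zero and with positive derivative.

### C. A counterexample to the original statement

**Theorem 3.** *Let $\mathcal A=\{0,1,2,3,4\}$. There is $\Phi\in C^\infty(\mathbb R^{\mathcal A})$ such that the game $r=\nabla\Phi$ has the unique Nash equilibrium*

$$
y^*=\big(\tfrac14,\tfrac18,\tfrac18,\tfrac14,\tfrac14\big),
$$

*while a fully supported solution of the replicator equation (3) has limit set*

$$
\Omega=\{(0,s,1-s,0,0):\tfrac14\le s\le\tfrac34\}.
$$

By Example 1, all hypotheses of [1, Theorem 2] hold. Since $\mathcal Y^\circ=\{y^*\}$, conclusion (9) fails.

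*Proof.* We construct a polynomial game with the required equilibrium, then an approximate trajectory, and finally a small perturbation that makes the trajectory exact.

*Step 1: a polynomial game.* Put

$$
a=y_1-y_2,\quad b=y_3-y_4,\quad c=y_0-y_1-y_2,\quad m=y_3+y_4 .
$$

Let $\psi$ be a primitive of $\psi'(m)=(1-2m)(2+400m)$, and set

$$
Q=\psi(m)-q,\qquad q=mc^2+32(ma^2-ab+b^2).
$$

With the upper sign referring to the first index,

$$
\begin{aligned}
\partial_0Q&=-2mc,\\
\partial_{1,2}Q&=2mc\mp32(2ma-b),\\
\partial_{3,4}Q&=\psi'(m)-c^2-32a^2\pm32(a-2b).
\end{aligned} \tag{11}
$$

We claim that $y^*$ is the only Nash equilibrium of the game $\nabla Q$.

On $\mathcal Y$ we have $|a|,|c|\le1$ and $|b|\le m$, so actions $0,1,2$ earn at most $98m$. If $m\le1/4$, then $\psi'(m)\ge2+196m$, so the better of actions $3,4$ earns at least

$$
\psi'(m)-1+32(|a|-a^2)-64m\ge1+132m>98m.
$$

As one of the actions $0,1,2$ is in use, such a state is not a Nash equilibrium.

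If $m>1/4$, then $q$ is a positive definite quadratic form in $(a,b,c)$. The state

$$
\hat y=\Big(\frac{1-m}2,\frac{1-m}4,\frac{1-m}4,\frac m2,\frac m2\Big)
$$

has the same $m$ as $y$ and has $a=b=c=0$. Therefore $(\hat y-y)^\top\nabla Q(y)=2q$. At a Nash equilibrium this quantity is nonpositive, so $y=\hat y$. The rewards at $\hat y$ are $(0,0,0,\psi'(m),\psi'(m))$. Since $\psi'(m)$ has the sign of $1-2m$, this state is a Nash equilibrium exactly when $m=1/2$. The claim follows.

*Step 2: an approximate trajectory.* The parameter $u$ will be the logarithm of time. For $u\ge4$, define $\sigma(u)\in\mathcal Y$ by

$$
\sigma_0=\frac1u,\qquad \sigma_{1,2}=\frac12\Big(1-\frac1u\Big)\pm\frac14\sin20u,\qquad \sigma_3=\sigma_4=0 .
$$

Then $\sigma_1,\sigma_2\ge1/8$, and each derivative of $\sigma$ is bounded. By (11), $\partial_iQ(\sigma)=0$ for $i\le2$, and

$$
\partial_{3,4}Q(\sigma(u))\le-2+4\cos40u\pm16\sin20u. \tag{12}
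$$

Define

$$
\gamma_i(u)=\exp\int_4^ue^v\,\partial_iQ(\sigma(v))\,dv\qquad(i=3,4),
$$

and let $\gamma_0=\sigma_0$, $\gamma_1=\sigma_1$, $\gamma_2=\sigma_2-\gamma_3-\gamma_4$.

The functions $e^v\cos\omega v$ and $e^v\sin\omega v$ have primitives of absolute value at most $e^v/\omega$. Since $-2+\frac4{40}+\frac{16}{20}<-1$, inequality (12) gives

$$
0<\gamma_i(u)\le C\exp(-e^u)\qquad(i=3,4). \tag{13}
$$

Hence there is $u_0\ge4$ such that, for $u\ge u_0$, the point $\gamma(u)$ is a fully supported state with $\gamma_2\ge1/16$. For $u\geq u_0$, define the error

$$
\varepsilon_i(u)=e^{-u}\,\frac{\gamma_i'(u)}{\gamma_i(u)}-\partial_iQ(\gamma(u)). \tag{14}
$$

Call a smooth function of $u$ *negligible* if it and each of its derivatives are $O(e^{-u})$. We check that $\varepsilon$ is negligible.

For $i=3,4$, the $n$th derivative of $\gamma_i$ is $O(e^{nu}\gamma_i)$, so $\gamma-\sigma$ is negligible by (13). Since $Q$ is a polynomial and $\sigma$ has bounded derivatives, $\nabla Q(\sigma)-\nabla Q(\gamma)$ is negligible too. For $i=3,4$, its $i$th entry equals $\varepsilon_i$. For $i\le2$, that entry differs from $\varepsilon_i$ by $e^{-u}\gamma_i'/\gamma_i$. This is negligible because $\gamma_i'/\gamma_i$ and each of its derivatives are bounded (for $i=0$ it equals $-1/u$).

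*Step 3: removing the error.* On the half-space $\{y\in\mathbb R^{\mathcal A}:y_0<1/u_0\}$, set $P(y)=0$ if $y_0\le0$, and

$$
P(y)=\int_{1/y_0}^\infty\varepsilon'(v)^\top\big(\gamma(v)-y\big)\,dv\qquad\text{if } y_0>0. \tag{15}
$$

For $y_0>0$ we have $P(y)=E(1/y_0)+\varepsilon(1/y_0)^\top y$, where $E(u)=\int_u^\infty\varepsilon'(v)^\top\gamma(v)\,dv$ is negligible. On bounded sets, each partial derivative of $P$, of any order, is therefore $O(y_0^{-N}e^{-1/y_0})$ for some $N$. So $P$ is $C^\infty$, and all its derivatives vanish where $y_0=0$.

At $y=\gamma(u)$ we have $1/y_0=u$, so the integrand in (15) vanishes at the lower endpoint. Consequently,

$$
\nabla P(\gamma(u))=-\int_u^\infty\varepsilon'(v)\,dv=\varepsilon(u). \tag{16}
$$

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<2\delta<\min\{1/8,1/u_0\}$, define

$$
\Phi(y)=Q(y)+\chi(y_0/\delta)P(y),
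$$

the last term being zero for $y_0\ge2\delta$. By the bounds on $P$, we have $\nabla\Phi\to\nabla Q$ uniformly on $\mathcal Y$ as $\delta\to0$.

By Step 1, the continuous function $\max_i\partial_iQ-y^\top\nabla Q$ is positive on the compact set $\mathcal Y\cap\{y_0\le1/8\}$. Fix $\delta$ so small that the same is true with $\Phi$ in place of $Q$. Then the game $r=\nabla\Phi$ has no Nash equilibrium in that set. Since $\Phi=Q$ where $y_0>1/8$, its only Nash equilibrium is $y^*$.

Finally, take $t_0>e^{1/\delta}$ and $y(t)=\gamma(\log(t+t_0))$ for $t\ge0$. Along this curve $y_0<\delta$, so (14) and (16) give $\dot y_i=y_ir_i(y)$. Summing over $i$ shows that $\bar r(y(t))=0$, so $y(t)$ solves (3). By (13), its limit set is that of $\sigma$, which is the stated segment. ∎

**Remark 2.** The example locates the gap in the proof of [1, Theorem 2]. Each non-Nash point of $\mathcal Y^\bullet$ has a profitable unused action, but that proof needs one action to be profitable on a whole set of such points. On our segment $\Omega$,

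$$
r_0=r_1=r_2=0,\qquad r_{3,4}=1-32a^2\pm32a,\qquad |a|\le\tfrac12 .
$$

One of the actions $3,4$ is profitable at every point, yet each earns $-23$ at one endpoint, in agreement with Theorem 2(ii).

**Remark 3.** The failure is not special to one community. On any network with $W\eta=\mathbf 1$, the curve $x(t)=y(t)\eta^\top$ solves (1) for the mechanisms of Example 1.

## V. Conclusion

The equilibrium theorem of [1] follows, with its hypotheses unchanged, from two choices of a minimal ratio and connectivity. The convergence theorem of [1] needs an additional hypothesis, even for the replicator equation with a smooth potential and a unique Nash equilibrium. Theorem 2 holds without one, and Corollary 1 gives three that suffice for the original conclusion. We have not determined whether (9) holds for all analytic potentials under Assumption 1 alone, or whether a counterexample exists with fewer than five actions.

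## Appendix

### A. Proof of Corollary 1(ii)

We use, face by face, the idea that the gradient is constant on the solution set of a convex program [10]. Let $y,y'\in\mathcal Y^\bullet$ have the same support. Put $v=y'-y$ and $H=\int_0^1\nabla^2\Phi(y+\tau v)\,d\tau$, so that $Hv=\nabla\Phi(y')-\nabla\Phi(y)$.

Since $v^\top\nabla\Phi$ vanishes at both points, $v^\top Hv=0$. The symmetric matrix $H$ is negative semidefinite on zero-sum vectors. By the Cauchy–Schwarz inequality, $w^\top Hv=0$ for every zero-sum $w$. Thus all reward differences agree at $y$ and $y'$, and so do all the numbers $r_i-\bar r$.

There are finitely many supports, so the continuous function $r_i-\bar r=\partial_i\Phi-y^\top\nabla\Phi$ takes finitely many values on $\mathcal Y^\bullet$. By Theorem 2(i) it is constant on $\Omega$, and by Theorem 2(ii) the constant is nonpositive. Hence $\Omega\subseteq\mathcal Y^*$. ∎

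### B. Proof of Corollary 1(iii)

We apply Łojasiewicz's finite-length argument [11], [12] in Akin's square-root coordinates [13]. See [14] for a related reparametrization argument for mirror descent. The step specific to networks is (17) below.

We use the Łojasiewicz gradient inequality [11], [12]: *if $\Psi$ is real analytic near $\bar s\in\mathbb R^n$, there are $\theta\in(0,1)$ and $C>0$ such that $|\Psi(s)-\Psi(\bar s)|^\theta\le C\|\nabla\Psi(s)\|$ near $\bar s$.*

Define $V\ge0$ and $D_{hk}\ge0$ by

$$
V^2=\sum_iy_i(r_i-\bar r)^2=\frac12\sum_{i,j}y_iy_j(r_i-r_j)^2,\qquad
D_{hk}^2=\sum_{i,j}\frac{x_{ih}}{\eta_h}\frac{x_{jk}}{\eta_k}(r_i-r_j)^2 .
$$

The number $D_{hk}$ is the $L^2$ distance between the rewards of players drawn independently from $h$ and $k$. Using three independent draws, Minkowski's inequality gives $D_{hk}\le D_{h\ell}+D_{\ell k}$. By connectivity, every $D_{hk}$ is at most $|\mathcal H|$ times the largest value of $D$ on a link. Together with (8) and (10), this yields

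$$
2V^2=\sum_{h,k}\eta_h\eta_kD_{hk}^2\le C\sum_{h,k}\eta_hW_{hk}\eta_kD_{hk}^2=C\sum_{i,j}\Lambda_{ij}(r_i-r_j)^2\le C\dot\Phi. \tag{17}
$$

Put $s_i=\sqrt{y_i}$, which is positive by (2). Since $\Lambda_{ij}\le Cy_iy_j$, relations (7) and (10) give $|\dot s_i|\le Cs_i\sum_jy_j|r_i-r_j|$. Hence $\|\dot s\|\le CV$ by Jensen's inequality.

The function $\Psi(s)=\Phi\big((s_i^2/\|s\|^2)_{i\in\mathcal A}\big)$ is analytic away from the origin. On the unit sphere $\partial\Psi/\partial s_i=2s_i(r_i-\bar r)$, so $\|\nabla\Psi\|=2V$.

Let $\Phi_\infty=\lim_{t\to\infty}\Phi(y(t))$ and $\Delta(t)=\Phi_\infty-\Phi(y(t))\ge0$. If $\Delta$ reaches zero, then $\dot\Phi$, $V$, and $\dot s$ vanish from then on, and $y(t)$ converges.

Otherwise, cover the compact limit set of $s(t)$, on which $\Psi=\Phi_\infty$, by finitely many neighborhoods where the gradient inequality holds. Let $\theta$ be the largest of their exponents. For large $t$ we have $\Delta\le1$ and $\Delta^\theta\le CV$, so (17) gives

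$$
\|\dot s\|\le C\,\frac{V^2}{V}\le C\,\frac{\dot\Phi}{\Delta^\theta}=-\frac{C}{1-\theta}\,\frac{d}{dt}\Delta^{1-\theta}.
$$

Thus $s(t)$ has finite length and $y(t)$ converges. In both cases the limit is a Nash equilibrium by Theorem 2. ∎

## References

Results in [1] and [2] are numbered as in the arXiv versions.

[1] G. Como, F. Fagnani, and L. Zino, "Imitation dynamics in population games on community networks," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 1, pp. 65–76, 2021. arXiv:2009.10020.

[2] L. Zino, G. Como, and F. Fagnani, "On imitation dynamics in potential population games," in *Proc. 56th IEEE Conf. Decis. Control*, 2017, pp. 757–762. arXiv:1709.04748.

[3] J. W. Weibull, *Evolutionary Game Theory*. MIT Press, 1995.

[4] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[5] J. H. Nachbar, "'Evolutionary' selection dynamics in games: Convergence and limit properties," *Int. J. Game Theory*, vol. 19, no. 1, pp. 59–89, 1990.

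[6] W. H. Sandholm, "Potential games with continuous player sets," *J. Econ. Theory*, vol. 97, no. 1, pp. 81–108, 2001.

[7] A. Govaert, L. Zino, and E. Tegling, "Population games on dynamic community networks," *IEEE Control Syst. Lett.*, vol. 6, pp. 2695–2700, 2022.

[8] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "Follow the regularized leader does not converge in constrained optimization," arXiv:2610.35004, 2026.

[9] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.

[10] O. L. Mangasarian, "A simple characterization of solution sets of convex programs," *Oper. Res. Lett.*, vol. 7, no. 1, pp. 21–26, 1988.

[11] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

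[13] E. Akin, *The Geometry of Population Genetics*. Springer, 1979.

[14] H. Chen, J. Fan, and A. M.-C. So, "A unified framework for iterate convergence of Bregman proximal methods," arXiv:2608.05536, 2026.
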